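\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{assumption}{Assumptions}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{Optimal Containment in a Nonlocal Model of Solid Tumor Growth:\\
Invasion of Treated Tissue at Iterated-Logarithm Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether chemotherapy can confine a tumor that survives in a
poorly perfused region. We work with the nonlocal transport model of Bouhamidi,
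El Harraki and Melouani, with a nonuniform drug supply and compactly supported
initial data. When the drug is lethal on average outside a ball and the kernel
has finite range $\sigma$, we show that the radius invaded at time $T$ is at
most $\sigma\log^*T+O(1)$. Here $\log^*T$ counts the logarithms needed to bring
$T$ below one. For a Gaussian kernel of standard deviation $\varsigma$ and a
linear velocity law, the bound becomes
$\varsigma(\sqrt{2\log T}+\sqrt{\log\log T}+\sqrt{\log\log\log T}+\cdots)+O(1)$,
with $\log^*T$ terms. We then prove matching lower bounds for tumors whose mass
persists, under a positivity condition on the kernel, for unidirectional
migration and for radially symmetric repulsion. For a migrating tumor anchored
in a sufficiently large avascular region, we prove persistence under every
admissible control. In that case no protocol confines the tumor, and every
protocol whose mean dose exceeds an explicit threshold minimizes the invaded
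radius up to a bounded error. With a finite range, the longest achievable time
to reach a distance $H$ is then a tower of exponentials of height
$H/\sigma+O(1)$.
\end{abstract}

\end{frontmatter}

\section*{Introduction}

Blood-borne drugs reach some parts of a solid tumor much better than others
\cite{MT}. Cells in poorly perfused regions, known as sanctuaries, may survive a
treatment that is lethal everywhere else \cite{FNB}. When cure is impossible for
this reason, one may still hope that the treated tissue keeps the tumor in
place. Local models with density-dependent motion support this hope. Gurtin and
MacCamy \cite{GM} observed that a population with degenerate diffusion and a net
death rate remains in a bounded region, since it slows down as it dies.

Cells also respond to their neighbors at a distance, which is described by
nonlocal velocities such as that of Armstrong, Painter and Sherratt \cite{APS}.
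Keimer, Pflug and Spinola \cite{KPS} developed a well-posedness theory for the
corresponding balance laws. Invasion has been studied mainly in favorable
environments. Fu, Griette and Magal \cite{FGM} constructed sharp traveling waves
for a hyperbolic model of cell repulsion, and Griette, Henderson and Turanova
\cite{GHT} related hyperbolic and porous medium waves to strong negative
chemotaxis. In the presence of diffusion, Hamel and Henderson \cite{HH} showed
that heavy tails of an advection kernel accelerate propagation. Confinement, in
turn, has been studied for conservative equations. Balagu\'e, Carrillo and Yao
\cite{BCY} proved that sufficient long-range attraction keeps the support
bounded. Marchioro \cite{Ma} and Iftimie, Sideris and Gamblin \cite{ISG} bounded
the support of planar vorticity by controlling the velocity far from the origin
through the mass located there. Our upper bound borrows this idea.

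Recently, Bouhamidi, El Harraki and Melouani \cite{BEM} coupled a nonlocal
balance law for the tumor to a controlled parabolic equation for the drug, and
derived optimality conditions on a fixed time interval. In their model the cells
do not diffuse, and their velocity vanishes with the density they sense. The
tumor therefore has a sharp edge, and one can ask whether the drug is able to
stop it. To our knowledge, this question has not been considered for nonlocal
transport, and the results above neither settle it nor give a rate.

In this paper, we answer it up to a bounded error. Let the kernel decay like
$\exp(-(|x-y|/\sigma)^q)$ with $1<q\le\infty$, where $q=\infty$ means that it has
range $\sigma$. Suppose for now that the velocity law is linear. The radius
invaded at time $T$ is then governed by
\begin{equation}\label{law}
\sigma\Bigl[(\log T)^{1/q}+\bigl(1-\tfrac1q\bigr)^{1/q}
\bigl((\log\log T)^{1/q}+(\log\log\log T)^{1/q}+\cdots\bigr)\Bigr]+O(1),
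\end{equation}
where the expression has $\log^*T$ terms. Theorem~\ref{thm:upper} shows that
\eqref{law} is an upper bound when the drug is lethal on average outside a ball.
It needs no symmetry and no sign condition on the kernel.
Theorem~\ref{thm:lower} shows that \eqref{law} is a lower bound for a persistent
tumor, under a positivity condition on the kernel and in two geometries:
migration in a fixed direction, as in the simulations of \cite{BEM}, and
radially symmetric repulsion. Theorem~\ref{thm:opt} combines these results for a
migrating tumor anchored in a large sanctuary, where we verify both lethality
and persistence. The proofs hold in any dimension and use no comparison
principle for the tumor density.

The paper proceeds as follows. Section~\ref{sec1} describes the model and the
containment problem, and Section~\ref{sec2} collects the notation and
assumptions. Section~\ref{sec3} gives bounds that are uniform in time and in the
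control, together with an iteration lemma. Section~\ref{sec4} proves the upper
and lower bounds. Section~\ref{sec5} applies them to the control problem.

\section{The Nonlocal Model with a Drug Sanctuary}\label{sec1}

\subsection{Biological motivation}

Consider a tumor that continually sends cells into tissue where they die at a
net rate $a>0$. If their velocity is the local quantity $\kappa p$, the steady
equation $\kappa(p^2)_x=-ap$ has the solutions $p(x)=(P-ax/(2\kappa))_+$, which
penetrate only to a finite depth.

Sensing at a distance suggests a different picture. A group of cells of mass
$\eps$ sets in motion the cells up to one sensing radius ahead, at a speed of
order $\eps$. These cells need a time of order $1/\eps$ to cross that distance,
so a fraction $e^{-c/\eps}$ of them survives. The survivors then play the same
role for the next layer. The relay never stops, but each layer costs one more
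exponential in time. This is only a heuristic, and Section~\ref{sec4} makes it
precise.

\subsection{Model Formulation}

The control $I$ is the drug concentration in the vessels. It belongs to
\[
U_{ad}=\{I\in L^\infty(0,\infty):\ 0\le I\le M_{tol}\ \text{a.e.}\}.
\]
The tumor density $p$ and the drug concentration $d$ solve, for $t>0$ and
$x\in\R^N$,
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
\partial_tp+\dv\bigl(\V[w_p]\,p\bigr)=p\,G(d,p),&(a)\\[1mm]
\partial_td-\dv\bigl(D(x)\nabla d\bigr)=g(x)\bigl(I(t)-d\bigr)-\lambda d,\qquad&(b)\\[1mm]
p(0,\cdot)=p_0,\qquad d(0,\cdot)=0,&(c)
\end{array}\right.
\end{equation}
where
\[
w_p(t,x)=\int_{\R^N}K(x,y)\,p(t,y)\,dy .
\]
The product $p\,G(d,p)$ is the term $F(p)-C(d,p)$ of \cite{BEM}. The main
example is logistic growth with a linear kill rate,
\begin{equation}\label{logistic}
G(d,p)=r-\mu p-\delta d,\qquad r,\mu,\delta>0 .
\end{equation}
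The simulations of \cite{BEM} use \eqref{logistic}, a linear $\V$, a Gaussian
$K$ and a constant exchange rate $g$. We let $g$ depend on $x$, so that it can
vanish in a sanctuary. We also allow vector-valued kernels, in order to include
cell repulsion.

\subsection{Optimal Containment Framework}

For a control $I$, the invaded radius and the time needed to reach the distance
$H$ are
\[
R_I(T)=\sup\{|x|:\ x\in\supp p(t,\cdot),\ 0\le t\le T\},\qquad
T_I(H)=\inf\{T:\ R_I(T)\ge H\}.
\]
We say that $I$ \emph{confines} the tumor if $R_I$ is bounded. We study the two
values
\begin{equation}\label{values}
R^*(T)=\inf_{I\in U_{ad}}R_I(T),\qquad T^*(H)=\sup_{I\in U_{ad}}T_I(H).
\end{equation}

\section{Notations and Assumptions}\label{sec2}

We write $v=\V[w_p]$ for the velocity, $B_R$ for the open ball of radius $R$
centered at the origin, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\log_j$ be
the $j$-fold iterate of the natural logarithm, and let
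\[
\log^*s=\min\{n\ge0:\ \log_ns\le1\}.
\]
We fix $q\in(1,\infty]$ and put $\theta=1-1/q\in(0,1]$, with $1/\infty=0$. For
$s\ge e$, define
\begin{equation}\label{Rq}
\RR_q(s)=(\log s)^{1/q}+\theta^{1/q}\sum_{j=2}^{\log^*s}(\log_js)^{1/q}.
\end{equation}
In particular, $\RR_\infty=\log^*$. Finally, we fix $\sigma>0$, $\eta>0$ and
$\nu\ge1$, and set
\[
z_\pm(u)=\sigma u^{1/q}\pm u^{-\eta},\qquad \sigma_\nu=\sigma\nu^{-1/q}.
\]

\begin{assumption}
The following conditions are used throughout.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $p_0$ is continuous, nonnegative, not identically zero, and compactly
supported. Moreover $D\in C^1_b(\R^N)$ with $\inf D>0$, $g\in C_b(\R^N)$ with
$g\ge0$, and $\lambda>0$.
\item $G\in C^1(\R^2)$, and there are $r,\mu>0$ such that $G(d,p)\le r-\mu p$
for $0\le d\le M_{tol}$ and $p\ge0$.
\item $\V\in C^2(\R^{N'};\R^N)$ has a bounded first derivative, and
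$|\V(w)|\le C_\V|w|^\nu$ for $|w|\le1$.
\item $K\in C^2_b(\R^N\times\R^N;\R^{N'})$ and
$|K(x,y)|+|\nabla_xK(x,y)|\le Ce^{-|x-y|}$.
\item For all large $u$, we have $|K(x,y)|\le e^{-u}$ whenever
$|x-y|\ge z_+(u)$.
\end{enumerate}
For the lower bound we need, in addition, the following condition.
\begin{enumerate}[label=\textbf{(A\arabic*)},start=6]
\item There is a function $k\ge0$ such that, for all large $u$,
$k(z)\ge e^{-u}$ whenever $0\le z\le z_-(u)$, and one of two cases holds.
\begin{itemize}
\item[\textbf{(M)}] Migration: $N'=1$ and $K(x,y)=\chi(x_1)k(|x-y|)$, where
$\chi\in C^2_b(\R)$ is nonnegative, nondecreasing, and positive on
$(0,\infty)$. Moreover $\V(w)=\V_1(w)e_1$, with $\V_1(w)\ge c\min\{w,1\}^\nu$
for $w\ge0$.
\item[\textbf{(S)}] Spheroid: $N'=N$, $K(x,y)=(x-y)k(|x-y|)$, $\nu=1$, and
$\V(w)=\kappa w$ with $\kappa>0$. The functions $p_0$, $D$ and $g$ are radial.
\end{itemize}
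\end{enumerate}
\end{assumption}

\begin{rem}
The bounds on the kernel in \textbf{(A5)} and \textbf{(A6)} say that it falls to
the level $e^{-u}$ at distance about $\sigma u^{1/q}$. They hold in two basic
cases.
\begin{itemize}
\item \emph{Gaussian kernels.} Here $k(z)=c_0e^{-z^2/(2\varsigma^2)}$. One takes
$q=2$, $\sigma=\sqrt2\,\varsigma$ and $\eta<1/2$.
\item \emph{Kernels of range $\sigma$.} Here $k=0$ on $[\sigma,\infty)$ and
$k(z)\ge\exp(-C(\sigma-z)^{-b})$ on $[0,\sigma)$ for some $b>0$. One takes
$q=\infty$ and $\eta<1/b$. Polynomial bumps and the standard mollifier are of
this type.
\end{itemize}
The exponent $\nu=1$ covers the linear velocity simulated in \cite{BEM}. The
exponent $\nu=2$ is compatible with the condition $\V'(0)=0$ used there in the
study of the adjoint system.
\end{rem}

The letters $C$ and $c$ denote positive constants that never depend on $I$ or
$T$. In the estimates on $p$ in Sections~\ref{sec3} and~\ref{sec4}, they do not
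depend on $D$, $g$ or $\lambda$ either.

\section{Well-posedness and Preliminary Estimates}\label{sec3}

\subsection{Well-posedness and Uniform Bounds}

Equation \eqref{system}-(b) is linear and does not involve $p$. By standard
parabolic theory \cite{LSU}, it has a unique bounded solution, which satisfies
$0\le d\le M_{tol}$. This solution is continuous, and it is Lipschitz in $x$
uniformly in $t$. By a solution of \eqref{system}-(a) we mean a continuous
nonnegative distributional solution whose support is bounded on bounded time
intervals. We construct it by characteristics, as in \cite{KPS,BEM}. We include
the argument because the logistic term is not globally Lipschitz.

\begin{theorem}[Well-posedness and uniform bounds]\label{thm:wp}
Let \textbf{(A1)-(A4)} hold. For every $I\in U_{ad}$, system \eqref{system} has
a unique global solution. There are constants $\bar p$ and $\bar v$, independent
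of $I$, such that
\begin{equation}\label{unif}
0\le p\le\bar p,\qquad |v|+|\nabla v|\le\bar v
\qquad\text{on }[0,\infty)\times\R^N .
\end{equation}
\end{theorem}

\begin{proof}
Let $X(t,y)$ be the flow of $v$, let $\mathcal J=\det\nabla_yX$, and let
$f=\mathcal J\,p(t,X)$. Equation \eqref{system}-(a) is equivalent to
\[
\dot X=v(t,X),\qquad \dot{\mathcal J}=\mathcal J\,\dv v(t,X),\qquad
\dot f=f\,G\bigl(d(t,X),f/\mathcal J\bigr),
\]
with $w_p(t,x)=\int K(x,X(t,y))f(t,y)\,dy$ and initial value $(y,1,p_0(y))$.
This is an ordinary differential equation in the space of continuous functions
on a closed ball containing $\supp p_0$. Its right-hand side is locally
Lipschitz on the set $\{\mathcal J>0\}$. Since $0\le f\le p_0e^{rt}$, the
quantities $v$, $\nabla v$, $X$ and $\mathcal J^{\pm1}$ are bounded on bounded
time intervals. This gives global existence and uniqueness. For every locally
Lipschitz function $\psi$, we also have
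\begin{equation}\label{weak}
\frac{d}{dt}\int\psi\,p\,dx=\int\bigl(v\cdot\nabla\psi+G(d,p)\,\psi\bigr)p\,dx .
\end{equation}

To prove \eqref{unif}, fix $z\in\R^N$ and take
$\psi(x)=e^{-\eps\langle x-z\rangle}$ with $0<\eps\le1$. Then
$|\nabla\psi|\le\eps\psi$ and $\psi(x)\le e^{|x-y|}\psi(y)$. Since
$|v|\le C|w_p|$, assumption \textbf{(A4)} and Young's inequality give
\[
\int\psi\,p\,|v|\,dx\le
C\iint e^{-|x-y|/2}(\psi^{1/2}p)(x)\,(\psi^{1/2}p)(y)\,dx\,dy
\le C\int\psi\,p^2dx ,
\]
with $C$ independent of $\eps$. Choose $\eps$ so that $C\eps\le\mu/2$. By
\eqref{weak}, \textbf{(A2)} and the Cauchy--Schwarz inequality, the function
$\Phi=\int\psi p\,dx$ satisfies
\[
\Phi'\le r\Phi-\frac{\mu}{2\|\psi\|_{L^1}}\Phi^2 .
\]
Hence $\Phi\le C$, uniformly in $t$ and $z$. By \textbf{(A4)},
$|w_p(t,z)|+|\nabla w_p(t,z)|\le C\Phi(t)$, which gives the bound on $v$.
Finally, along a characteristic,
\begin{equation}\label{char}
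\dot p=p\,\bigl(G(d,p)-\dv v\bigr)\le p\,(r+C-\mu p),
\end{equation}
which gives the bound on $p$.
\end{proof}

Let $A>0$ be a bound for $|G|$ on $[0,M_{tol}]\times[0,\bar p]$. If the flow
carries a set $S$ at time $t$ to the set $S'$ at time $t'\ge t$, the equation
for $f$ shows that
\begin{equation}\label{survival}
\int_{S'}p(t',x)\,dx\ge e^{-A(t'-t)}\int_Sp(t,x)\,dx .
\end{equation}

\subsection{An Iteration Lemma}

Both bounds of Section~\ref{sec4} will come from a recursion that links a scale
$s$ to a scale close to $(\log s)^\theta$. The next lemma sums such recursions.

\begin{lemma}[Summation over the scales]\label{lem:iter}
Let $\phi$ be a positive function, defined for large $s$, such that for some
$\beta\ge1$
\begin{equation}\label{phi}
|\log\phi(s)-\theta\log_2s|\le\beta\log_3s .
\end{equation}
For every $s_*$ there is a constant $C$ with the following property. For each
$s\ge C$ there is $n\ge1$ such that the iterates $s_1=s$, $s_{j+1}=\phi(s_j)$
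satisfy $s_1>\dots>s_{n+1}\ge s_*$, $s_{n+1}\le C$, and
\[
\sum_{j=1}^n\frac1{\log_2s_j}\le C,\qquad
\Bigl|\sum_{j=1}^n(\log s_j)^{1/q}-\RR_q(s)\Bigr|\le C .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be a large constant and let $s\ge e^\Lambda$. Write $l_j=\log_js$
and $u_j=\log s_j$. Let $n$ be the last index with $l_n\ge\Lambda$, so that
$\log\Lambda\le l_{n+1}<\Lambda$. We claim that
\begin{equation}\label{ind}
\tfrac\theta2\,l_j\le u_j\le2l_j\quad(1\le j\le n+1),\qquad
|u_j-\theta l_j|\le2\beta\log l_j\quad(2\le j\le n+1).
\end{equation}
The first estimate holds for $j=1$. Suppose that it holds for some $j\le n$.
Then $|\log u_j-l_{j+1}|\le\log(2/\theta)$, and \eqref{phi} gives
\[
|u_{j+1}-\theta l_{j+1}|\le\log(2/\theta)+\beta\log\bigl(l_{j+1}+\log(2/\theta)\bigr).
\]
Since $l_{j+1}\ge\log\Lambda$, both estimates follow for $j+1$ when $\Lambda$ is
large. This proves \eqref{ind}. In particular the iterates decrease, and
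$\Lambda^{\theta/2}\le s_{n+1}\le e^{2\Lambda}$.

For $j\le n$ we have $\log_2s_j=\log u_j\ge l_{j+1}/2$. For $2\le j\le n$, the
mean value theorem gives
\[
|u_j^{1/q}-(\theta l_j)^{1/q}|\le C\,l_j^{-\theta}\log l_j\le\frac C{l_{j+1}} .
\]
Since $l_j=e^{l_{j+1}}\ge2l_{j+1}$, we have
$\sum_{j\le n}1/l_{j+1}\le2/l_{n+1}$, so both sums of errors are bounded.
Finally, \eqref{Rq} has at most $1+\log^*\Lambda$ terms with $j>n$, and each is
at most $\Lambda$.
\end{proof}

\section{Invasion of the Treated Tissue}\label{sec4}

\subsection{Upper Bound on the Invaded Radius}

Fix $a,C_0>0$ and a radius $R_0$ with $\supp p_0\subset B_{R_0}$. The following
condition says that the drug is lethal on average outside $B_{R_0}$. It allows
for the initial build-up of the drug and for rest periods.
\begin{itemize}
\item[\textbf{(L)}] There is a measurable function $\omega$ on $[0,T]$, with
$|\omega|\le C_0$, such that
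\[
\int_t^{t'}\omega\le C_0-a(t'-t)\qquad\text{for }0\le t\le t'\le T,
\]
and $G(d,p)(t,x)\le\omega(t)$ whenever $t\le T$, $|x|\ge R_0$ and $p(t,x)>0$.
\end{itemize}
For $s>0$, we introduce the radius beyond which the speed never exceeds $1/s$:
\[
\Xi(s)=\inf\bigl\{\xi\ge R_0:\ |v(t,x)|\le1/s\ \text{ for all }t\in[0,T],\ |x|\ge\xi\bigr\}.
\]
This function is nondecreasing, and the infimum is attained when it is finite.

\begin{lemma}[A small velocity implies a small mass]\label{lem:tail}
Let \textbf{(A1)-(A4)} and \textbf{(L)} hold. There are constants $\bar M$ and
$C_1\ge1$ such that, for $t\le T$ and $s,h>0$,
\begin{equation}\label{tail}
\int_{\R^N}p(t,x)\,dx\le\bar M,\qquad
\int_{|x|>\Xi(s)+h}p(t,x)\,dx\le C_1e^{-ash/2}.
\end{equation}
Moreover, $\Xi(s)\le C\log s$ for $s\ge2$.
\end{lemma}

\begin{proof}
By \eqref{weak}, the total mass $M(t)$ satisfies
$M'\le\omega M+(r+C_0)\,\bar p\,|B_{R_0}|$. Gronwall's inequality and
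\textbf{(L)} give $M\le\bar M$.

Suppose that $\Xi(s)$ is finite, and take
$\psi(x)=\exp\bigl(\frac{as}2(|x|-\Xi(s))_+\bigr)$. Then
$|v\cdot\nabla\psi|\le\frac a2\psi$ almost everywhere, and $\psi=1$ on
$B_{R_0}$. Thus $\Phi=\int\psi p\,dx$ satisfies
\[
\Phi'\le\Bigl(\omega+\frac a2\Bigr)\Phi+(r+C_0)\bar M,\qquad\Phi(0)=M(0).
\]
It follows that $\Phi\le C_1$, with $C_1$ independent of $s$. This proves
\eqref{tail}.

Since $\Xi(1/\bar v)=R_0$, estimate \eqref{tail} shows that the mass outside
$B_R$ is at most $Ce^{-cR}$. Splitting the integral defining $w_p(t,x)$ at
$|y|=|x|/2$ and using \textbf{(A4)}, we obtain $|v(t,x)|\le Ce^{-c|x|}$. Hence
$\Xi$ is finite everywhere, and $\Xi(s)\le C\log s$ for $s\ge2$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let \textbf{(A1)-(A5)} hold. There is a constant $C$, depending on $a$, $C_0$
and $R_0$, such that for every $T\ge e$ and every $I\in U_{ad}$ satisfying
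\textbf{(L)},
\[
R_I(T)\le\sigma_\nu\RR_q(T)+C .
\]
Furthermore, for all $t\le T$ and $s\ge e$,
\begin{equation}\label{masstail}
\int_{|x|>\sigma_\nu\RR_q(s)+C}p(t,x)\,dx\le e^{-s}.
\end{equation}
\end{theorem}

\begin{proof}
For large $\tau$, put $Z(\tau)=\Xi\bigl(\tau(\log\tau)^2\bigr)+1/\log\tau$.
Lemma~\ref{lem:tail} gives
\begin{equation}\label{Z}
\int_{|y|>Z(\tau)}p(t,y)\,dy\le e^{-\tau},\qquad Z(\tau)\le C\log\tau .
\end{equation}
Let $C_2=\bar M+1+\|K\|_{L^\infty}$. For large $s$, define $u$ by
$C_\V(C_2e^{-u})^\nu=1/s$, so that $u=\nu^{-1}\log s+O(1)$. Set
\[
\tau=u^\theta(\log u)^2\quad\text{if }q<\infty,\qquad\qquad
\tau=u\quad\text{if }q=\infty .
\]
We claim that
\begin{equation}\label{claim}
|w_p(t,x)|\le C_2e^{-u}\qquad\text{for }t\le T,\quad|x|\ge Z(\tau)+z_+(u).
\end{equation}
To see this, we cover $\R^N$ by three regions and estimate the contribution of
each to $w_p$.
\begin{itemize}
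\item If $|y|\le Z(\tau)$, then $|K(x,y)|\le e^{-u}$ by \textbf{(A5)}. This
region contributes at most $\bar Me^{-u}$.
\item The region $|y|>Z(u)$ contributes at most $\|K\|_{L^\infty}e^{-u}$, by
\eqref{Z}.
\item The region $Z(\tau)<|y|\le Z(u)$ is empty if $q=\infty$. If $q<\infty$,
then $\tau\le u/2$ for large $u$, and concavity gives
$(u-\tau)^{1/q}\le u^{1/q}-\frac1q(\log u)^2$. In this region, for large $u$,
\[
|x-y|\ge\sigma u^{1/q}-C\log u
\ge\sigma u^{1/q}-\frac\sigma q(\log u)^2+1\ge z_+(u-\tau).
\]
By \textbf{(A5)} and \eqref{Z}, the contribution is at most
$e^{-(u-\tau)}e^{-\tau}=e^{-u}$.
\end{itemize}
This proves \eqref{claim}. By \textbf{(A3)} and the choice of $u$, we conclude
that $\Xi(s)\le Z(\tau)+z_+(u)$. With $\phi(s)=\tau(\log\tau)^2$, this yields,
for large $s$,
\[
\Xi(s)\le\Xi(\phi(s))+\sigma_\nu(\log s)^{1/q}+\frac C{\log_2s}.
\]
The function $\phi$ satisfies \eqref{phi}. We sum this inequality along the
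iterates of Lemma~\ref{lem:iter}. By Lemma~\ref{lem:tail}, $\Xi$ is bounded on
bounded sets, uniformly in $I$ and $T$. Therefore
\[
\Xi(s)\le\sigma_\nu\RR_q(s)+C\qquad\text{for all }s\ge e .
\]
A characteristic issued from $\supp p_0$ has speed at most $1/T$ while it is
outside $B_{\Xi(T)}$. Hence $R_I(T)\le\Xi(T)+1$, which is the first assertion.
The second follows from \eqref{tail} with $h=2(1+\log C_1)/a$.
\end{proof}

\begin{rem}
Condition \textbf{(L)} only concerns the support of $p$. If the drug is lethal
only in a margin $R_0\le|x|\le H$, the theorem therefore applies up to the time
$T_I(H)$. For a kernel of range $\sigma$, a finite crossing time must satisfy
$\log^*T_I(H)\ge H/\sigma-C$, whatever the drug supply is beyond the margin.
\end{rem}

\subsection{Lower Bound on the Invaded Radius}

We now assume \textbf{(A6)}, and we no longer assume \textbf{(L)}. The depth of
a point is $\rho(x)=x_1$ in case \textbf{(M)} and $\rho(x)=|x|$ in case
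\textbf{(S)}. A tumor that is being cured may stop moving, so a lower bound
requires some persistence. Fix $\eps_0\in(0,1)$.
\begin{itemize}
\item[\textbf{(P)}] The set of $t\in[0,T]$ such that
$\int_{\rho>\eps_0}p(t,x)\,dx\ge\eps_0$ has measure at least $\eps_0T$.
\end{itemize}
We say that a depth $\xi$ is \emph{$\tau$-occupied} if the set of $t\in[0,T]$
such that $\int_{\rho>\xi}p(t,x)\,dx\ge e^{-\tau}$ has measure at least
$e^{-\tau}T$. The next lemma performs one step of the relay described in
Section~\ref{sec1}.

\begin{lemma}[Relay]\label{lem:relay}
Let \textbf{(A1)-(A4)} and \textbf{(A6)} hold. There are constants $s_*$ and
$C$, depending on $\eps_0$, with the following property. Let $s_*\le s\le T$ and
$\tau=(\log s)^\theta/\log_2s$. If $\xi\in[\eps_0,\tau]$ is $\tau$-occupied,
then there is an $s$-occupied depth $\xi^+\in[\eps_0,s]$ such that
\begin{equation}\label{gain}
\xi^+\ge\xi+\sigma_\nu(\log s)^{1/q}-\frac C{\log_2s}.
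\end{equation}
\end{lemma}

\begin{proof}
Throughout the proof $s$ is large. Put
\[
L=\log s,\qquad h=\frac1L,\qquad\eps=e^{-2\tau},\qquad
u=\frac{L-(2\nu+9)\tau}\nu,\qquad\xi'=\xi+z_-(u)-h .
\]
Since $\tau=L^\theta/\log L$, we have $u\ge L/(2\nu)$ and
$\xi+h\le\xi'\le CL$. Moreover, any fixed power of $L$ is $o(e^\tau)$. By
\textbf{(A6)},
\begin{equation}\label{klow}
k(z)\ge e^{-u}\qquad\text{for }0\le z\le\xi'-\xi+h .
\end{equation}
We will show that $\xi^+=\xi'-h$ is $s$-occupied. This depth lies in
$[\eps_0,s]$. It satisfies \eqref{gain}, because
$(L/\nu)^{1/q}-u^{1/q}\le C\tau L^{-\theta}=C/\log L$.

\medskip\noindent\emph{Step 1: choice of an invariant set.}
In case \textbf{(S)}, the solution is radial by uniqueness, and we take
$\mathcal C=\R^N$. In case \textbf{(M)}, the cells move parallel to $e_1$. The
support of $p$ is then covered at all times by at most $CL^{N-1}\le e^\tau$
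fixed cylinders $\R\times Q$, where $Q$ is a closed cube of diameter at most
$h$. (If $N=1$, the only cylinder is $\R$.) These cylinders are invariant under
the flow. Whenever the mass beyond the depth $\xi$ is at least $e^{-\tau}$, one
of them carries at least $\eps$ of it. Let $\mathcal C$ be a cylinder for which
this happens most often. In both cases, with
\[
m(t,y)=\int_{\mathcal C\cap\{\rho>y\}}p(t,x)\,dx,\qquad
E=\{t\in[0,T]:\ m(t,\xi)\ge\eps\},
\]
the set $E$ is closed and $|E|\ge\eps T$.

\medskip\noindent\emph{Step 2: bounds on the velocity.}
Let $x\in\mathcal C$, with $x\neq0$ in case \textbf{(S)}, and let $y=\rho(x)$.
We claim that
\begin{equation}\label{v1}
v\cdot\nabla\rho\,(t,x)\ge-C\,m(t,y),
\end{equation}
and that
\begin{equation}\label{v2}
v\cdot\nabla\rho\,(t,x)\ge\frac{e^{6\tau}}s-C\,m(t,y)
\qquad\text{if }t\in E,\quad\xi\le y\le\xi',\quad m(t,y)\le\frac\eps2 .
\end{equation}
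Note that $e^{6\tau}/s=e^{-\nu u-(2\nu+3)\tau}$. Under the conditions in
\eqref{v2}, the set $\mathcal C\cap\{\xi<\rho\le y\}$ has mass at least
$\eps/2$.

In case \textbf{(M)}, we have $v\cdot e_1\ge0$, which gives \eqref{v1}. Every
point of $\mathcal C\cap\{\xi<\rho\le y\}$ is within distance $\xi'-\xi+h$ of
$x$. By \eqref{klow}, $w_p(t,x)\ge\chi(\eps_0)e^{-u}\eps/2$. Hence
$v\cdot e_1\ge ce^{-\nu u-2\nu\tau}$, which gives \eqref{v2}.

In case \textbf{(S)}, write $\hat x=x/|x|$. Then
\[
v\cdot\hat x=\kappa\int k(|x-z|)\,(y-z\cdot\hat x)\,p(t,z)\,dz .
\]
For $|z|\le y$ we have $y-z\cdot\hat x\ge y-|z|\ge0$. The region $|z|>y$
contributes at least $-\kappa\|K\|_{L^\infty}m(t,y)$. This gives \eqref{v1}. For
\eqref{v2}, let $b=c\,\eps L^{1-N}$. Since $p\le\bar p$ and $y\le CL$, the shell
$y-b<|z|\le y$ has mass at most $\eps/4$ when $c$ is small. The shell
$\xi<|z|\le y-b$ therefore has mass at least $\eps/4$. By radial symmetry, a
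fraction at least $cL^{-2(N-1)}$ of this mass lies in the cone
$|\hat z-\hat x|\le h/y$. At these points $|x-z|\le y-\xi+h$ and
$y-z\cdot\hat x\ge b$. By \eqref{klow}, they contribute at least
\[
c\,e^{-u}\eps^2L^{-3(N-1)}\ge e^{-u-5\tau}.
\]
Since $\nu=1$, this gives \eqref{v2}.

\medskip\noindent\emph{Step 3: division of time into blocks.}
Since $T\ge s$, we can divide $[0,T]$ into $n\ge e^{3\tau}$ blocks of equal
length $\Theta$, with
\[
\tfrac12se^{-3\tau}\le\Theta\le se^{-3\tau}.
\]
Call a block good if it meets $E$ in a set of measure at least $\eps\Theta/2$.
Since $|E|\ge\eps n\Theta$, there are at least $\eps n/2\ge2$ good blocks. At
least $\eps n/4$ of them are followed by another block. We will show that
\begin{equation}\label{next}
m(t,\xi^+)\ge e^{-s}\qquad\text{on every block that follows a good block.}
\end{equation}
These blocks have total length at least $\eps T/4\ge e^{-s}T$, so \eqref{next}
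will complete the proof.

\medskip\noindent\emph{Step 4: motion of a leading group of cells.}
Let $[t_1,t_1+\Theta]$ be a good block that is not the last one, and let $t_0$
be its first point in $E$. For $t_0\le t\le t_1+2\Theta$, define
\[
\zeta(t)=e^{-3\tau-A(t-t_0)},\qquad Y(t)=\max\{y\in\R:\ m(t,y)\ge\zeta(t)\}.
\]
By \eqref{survival}, the mass of $\mathcal C$ at time $t$ is at least
$\eps e^{-A(t-t_0)}>\zeta(t)$. Since $m(t,\cdot)$ is continuous and vanishes for
large $y$, the depth $Y(t)$ is well defined and
$m(t,Y(t))=\zeta(t)\le\eps/2$. In case \textbf{(S)} we have $Y(t)>0$. In both
cases $Y(t)\ge\xi$ for $t\in E$.

Let $t<t'$. By \eqref{survival}, the cells located in
$\mathcal C\cap\{\rho>Y(t)\}$ at time $t$ have mass at least $\zeta(t')$ at time
$t'$. The flow preserves the order of points on each line parallel to $e_1$ in
case \textbf{(M)}, and on each ray in case \textbf{(S)}. Hence $Y(t')$ is at
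least the smallest depth, at time $t'$, of the characteristics that start from
the compact set $\Sigma_t=\mathcal C\cap\{\rho=Y(t)\}$ at time $t$. It follows
that $Y(t)+\bar vt$ is nondecreasing and, since $v$ is continuous, that
\[
Y'(t)\ge\min_{x\in\Sigma_t}v\cdot\nabla\rho\,(t,x)\qquad\text{for a.e. }t .
\]
The monotonicity of $Y(t)+\bar vt$ also implies that
$Y(t')-Y(t)\ge\int_t^{t'}Y'$. Now $C\int\zeta\,dt\le Ce^{-3\tau}/A\le h$, so
\eqref{v1} gives
\begin{equation}\label{noretreat}
Y(t')\ge Y(t)-h\qquad\text{for }t_0\le t\le t'\le t_1+2\Theta .
\end{equation}
Suppose that $Y<\xi'$ on $[t_0,t_1+\Theta]$. Using \eqref{v2} on $E$ and
\eqref{v1} elsewhere, we obtain
\[
Y(t_1+\Theta)\ge\xi+\frac{e^{6\tau}}s\cdot\frac{\eps\Theta}2-h
\ge\xi+\frac{e^\tau}4-h>\xi',
\]
which is a contradiction. Thus $Y\ge\xi'$ at some time of the good block. By
\eqref{noretreat}, $Y\ge\xi^+$ on the whole of the next block. On that block,
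\[
m(t,\xi^+)\ge\zeta(t)\ge\exp\bigl(-3\tau-2Ase^{-3\tau}\bigr)\ge e^{-s},
\]
which is \eqref{next}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let \textbf{(A1)-(A4)} and \textbf{(A6)} hold. There is a constant $C$,
depending on $\eps_0$, such that for every $T\ge e$ and every $I\in U_{ad}$
satisfying \textbf{(P)},
\[
R_I(T)\ge\sigma_\nu\RR_q(T)-C .
\]
\end{theorem}

\begin{proof}
It suffices to consider large $T$. Increase the constant $s_*$ of
Lemma~\ref{lem:relay} so that $s_*\ge1$ and $e^{-s_*}\le\eps_0$. The function
$\phi(s)=(\log s)^\theta/\log_2s$ satisfies \eqref{phi}. Let
$T=s_1>\dots>s_{n+1}\ge s_*$ be the iterates given by Lemma~\ref{lem:iter}. By
\textbf{(P)}, the depth $\eps_0$ is $s_{n+1}$-occupied. We apply
Lemma~\ref{lem:relay} successively with $s=s_n,s_{n-1},\dots,s_1$. This produces
a $T$-occupied depth that is at least
\[
\eps_0+\sum_{j=1}^n\Bigl(\sigma_\nu(\log s_j)^{1/q}-\frac C{\log_2s_j}\Bigr)
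\ge\sigma_\nu\RR_q(T)-C .
\]
The tumor has positive mass beyond this depth at some time in $[0,T]$. Since
$|x|\ge\rho(x)$, the result follows.
\end{proof}

\begin{cor}[A confined spheroid does not persist]\label{cor:sph}
Let \textbf{(A1)-(A4)} and case \textbf{(S)} of \textbf{(A6)} hold. If
$I\in U_{ad}$ confines the tumor, then
\[
\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_{\R^N}p(t,x)\,dx\,dt=0 .
\]
\end{cor}

\begin{proof}
Since $p\le\bar p$ and $R_I$ is bounded, the total mass is bounded. Suppose that
the averages stay above some $2m_0>0$ along a sequence $T_n\to\infty$. Then the
mass is at least $m_0$ on a fixed positive fraction of each interval $[0,T_n]$.
The ball $B_{\eps_0}$ carries a mass at most $\bar p\,|B_{\eps_0}|$, so
\textbf{(P)} holds on every $[0,T_n]$ with the same small $\eps_0$. Since
$\RR_q(T)\to\infty$, Theorem~\ref{thm:lower} contradicts the boundedness of
$R_I$.
\end{proof}

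\section{Optimal Containment}\label{sec5}

\subsection{Lethality and Persistence}

We now verify \textbf{(L)} and \textbf{(P)} from conditions on the data.
\begin{enumerate}[label=\textbf{(A\arabic*)},start=7]
\item Case \textbf{(M)} holds with $\chi(0)=0$ and $p_0(0)>0$, and $G$ is given
by \eqref{logistic}. The function $g$ vanishes on a ball $B_{R_1}$ and equals a
constant $g_0>0$ outside a larger ball.
\end{enumerate}
The condition $\chi(0)=0$ anchors the cells on the hyperplane $x_1=0$. It is the
analogue of assumption (A11) of \cite{BEM}, where the kernel vanishes on the
boundary of the sensing domain. We define the critical dose
\[
I_c=\frac{r\,(g_0+\lambda)}{\delta\,g_0}.
\]
A control $I\in U_{ad}$ is called \emph{supercritical} if there are
$\bar I>I_c$ and $C_3\ge0$ such that
\[
\int_t^{t'}I\ge\bar I\,(t'-t)-C_3\qquad\text{for all }0\le t\le t' .
\]
Every periodic admissible protocol with mean larger than $I_c$ is supercritical.

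\begin{lemma}[Verification of \textbf{(L)} and \textbf{(P)}]\label{lem:verify}
Let \textbf{(A1)-(A7)} hold.
\begin{enumerate}[label=\textit{\alph*)}]
\item A supercritical control satisfies \textbf{(L)} for every $T$, with
constants that depend on the control only through $\bar I$ and $C_3$.
\item There is $R_*$, depending only on $N$, $D$, $\lambda$, $r$, $\delta$ and
$M_{tol}$, with the following property. If $R_1\ge R_*$, then \textbf{(P)} holds
for every $T$ and every $I\in U_{ad}$, with the same $\eps_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eps>0$ so small that $\psi_\pm=e^{\pm\eps\langle x\rangle}$ satisfy
$|\dv(D\nabla\psi_\pm)|\le\frac\lambda2\psi_\pm$.

\textit{a)} Let $\bar d$ solve $\bar d'=g_0(I-\bar d)-\lambda\bar d$ with
$\bar d(0)=0$, so that $0\le\bar d\le M_{tol}$. The difference $z=\bar d-d$
vanishes at $t=0$ and satisfies
\[
\partial_tz-\dv(D\nabla z)+(g+\lambda)z=(g_0-g)(I-\bar d).
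\]
The right-hand side is bounded and is supported in a fixed ball. A large
multiple of $\psi_-$ is therefore a supersolution, and $z\le C\psi_-$. For
$|x|\ge R_0$, we obtain
\[
G(d,p)\le\omega(t):=r-\delta\bar d(t)+\delta Ce^{-\eps R_0}.
\]
Integrating the equation for $\bar d$ gives
\[
(g_0+\lambda)\int_t^{t'}\bar d\ge g_0\bar I\,(t'-t)-g_0C_3-M_{tol}.
\]
Since $\delta g_0\bar I/(g_0+\lambda)>r$, condition \textbf{(L)} holds when
$R_0$ is large.

\textit{b)} In $B_{R_1}$ we have $\partial_td-\dv(D\nabla d)+\lambda d=0$, and
$d\le M_{tol}$ on the boundary. By comparison,
$d\le M_{tol}e^{-\eps R_1}\psi_+$ in $B_{R_1}$. If $R_1$ is large, it follows
that $\delta d\le r/2$ on $B_1$, for all $t$ and all $I$.

Assumption \textbf{(A4)}, used at $x_1=1$, shows that the function
$z\mapsto k(|z|)$ and its gradient are integrable. Since $p\le\bar p$, we get
$|\dv v|\le C\bigl(\chi(x_1)+|\chi'(x_1)|\bigr)$. As $\chi\ge0$ and $\chi(0)=0$,
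we also have $\chi'(0)=0$. We can thus choose $b>0$ such that the box
$Q=[0,b]\times[-b,b]^{N-1}$ lies in $B_1$, with $\min_Qp_0>0$ and
$|\dv v|\le r/4$ on $Q$ at all times.

The velocity is a nonnegative multiple of $e_1$ and vanishes on $x_1=0$. Hence
every backward characteristic issued from $Q$ remains in $Q$. Along it,
\eqref{char} gives $\dot p\ge p\,(r/4-\mu p)$. Therefore
\[
p(t,x)\ge\min\Bigl\{\min_Qp_0,\ \frac r{4\mu}\Bigr\}
\qquad\text{for all }t\ge0,\ x\in Q ,
\]
and \textbf{(P)} holds with a small $\eps_0$.
\end{proof}

\begin{rem}
The anchoring cannot simply be dropped. Let $\chi\equiv1$, let $k$ be Gaussian,
and suppose that \textbf{(L)} and \textbf{(P)} hold. By \eqref{masstail}, some
fixed ball carries a mass at least $\eps_0/2$ during a total time at least
$\eps_0T$. At those times, every cell that has not yet passed the ball moves
forward at a speed bounded below. The ball is thus emptied for good after a
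bounded amount of such time, which is a contradiction for large $T$.
\end{rem}

\subsection{Characterization of the Optimal Values}

\begin{theorem}[Optimal containment]\label{thm:opt}
Let \textbf{(A1)-(A7)} hold with $R_1\ge R_*$, and suppose that $M_{tol}>I_c$.
Then no admissible control confines the tumor, and
\[
R^*(T)=\sigma_\nu\RR_q(T)+O(1)\qquad\text{as }T\to\infty .
\]
Furthermore, every supercritical control $I$ satisfies
$\sup_{T\ge0}\bigl(R_I(T)-R^*(T)\bigr)<\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:verify}-\textit{b)} and Theorem~\ref{thm:lower}, we have
$R_I(T)\ge\sigma_\nu\RR_q(T)-C$ for all $T\ge e$ and all $I\in U_{ad}$, with the
same constant $C$. By Lemma~\ref{lem:verify}-\textit{a)} and
Theorem~\ref{thm:upper}, a supercritical control satisfies
$R_I(T)\le\sigma_\nu\RR_q(T)+C$, where $C$ now depends on $\bar I$ and $C_3$.
The control $I\equiv M_{tol}$ is supercritical. All the assertions follow.
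\end{proof}

\begin{cor}[Finite-range and Gaussian kernels]\label{cor:main}
Let the assumptions of Theorem~\ref{thm:opt} hold.
\begin{enumerate}[label=\textit{\alph*)}]
\item For a kernel of range $\sigma$, and for any $\nu\ge1$,
\[
R^*(T)=\sigma\log^*T+O(1),\qquad\log^*T^*(H)=\frac H\sigma+O(1),
\]
as $T\to\infty$ and $H\to\infty$.
\item For a Gaussian kernel of standard deviation $\varsigma$ and
$\V(w)=\kappa we_1$ with $\kappa>0$,
\[
R^*(T)=\varsigma\Bigl(\sqrt{2\log T}+\sum_{j=2}^{\log^*T}\sqrt{\log_jT}\Bigr)+O(1).
\]
\end{enumerate}
\end{cor}

\begin{proof}
The formulas for $R^*$ are Theorem~\ref{thm:opt} with $q=\infty$, and with
$q=2$, $\nu=1$, $\sigma=\sqrt2\,\varsigma$. It remains to treat $T^*$ in case
\textit{a)}. For every control, $R_I$ is unbounded, and it is Lipschitz with
constant $\bar v$. For large $H$ we thus have $e\le T_I(H)<\infty$ and
$R_I(T_I(H))=H$. The lower bound gives $\sigma\log^*T_I(H)\le H+C$ for every
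$I$, and hence $\sigma\log^*T^*(H)\le H+C$. The upper bound gives
$H\le\sigma\log^*T_I(H)+C$ for $I\equiv M_{tol}$.
\end{proof}

For the values $r=1.2$, $\delta=0.8$, $g_0=2.5$, $\lambda=0.3$ and $M_{tol}=4$
used in \cite{BEM}, the critical dose is $I_c=1.68<M_{tol}$.
Corollary~\ref{cor:main}-\textit{b)} therefore applies to their growth, drug and
velocity laws, once the tumor is compactly supported and anchored in a large
sanctuary as in \textbf{(A7)}.

\section*{Conclusion}

We have determined, up to a bounded error, how far a persistent tumor advances
into lethally treated tissue under unidirectional migration and under radially
symmetric repulsion. The advance never stops. Its rate depends only on the decay
of the kernel and on the order at which the velocity vanishes with the sensed
density. The growth rate, the strength of the interaction and the dosing
schedule enter only the bounded term. For an anchored tumor and a finite sensing
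radius, changing one supercritical protocol for another moves the front by a
bounded distance. By contrast, the height of the tower that gives the crossing
time grows by one for each sensing radius of treated tissue, up to a bounded
total error.

These results concern the support of a continuum density. By \eqref{masstail},
the mass at large depth soon falls below that of a single cell, and we make no
claim about regrowth beyond a treated margin. Several questions remain open. For
repulsive kernels, our lower bound requires radial symmetry, although the upper
bound does not. In the spheroid case, persistence is assumed and has not been
derived from the data. Finally, kernels with exponential or heavier tails, and
singular kernels such as that of Brinkman's law, are not covered.

\end{document}
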